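# The Limits of Regression Oracles for Contextual Bandits with Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Side observations make contextual bandits statistically easier, and reduction to regression makes them practical. We show that in general one cannot have both. For large realizable classes $\mathcal F$ and $K$ actions, every algorithm that makes polynomially many calls to regression oracles has worst-case regret $\tilde\Omega(\sqrt{KT\log|\mathcal F|})$, which is the bandit rate. This holds with i.i.d. data and full information, even if the oracle exactly minimizes any convex loss that the algorithm designs. We determine the optimal oracle-efficient regret of every observable feedback graph up to a factor $\sqrt{\log K}$. The usual graph rates return when the losses are conditionally independent and the graph is announced in advance, and neither condition can be dropped.

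## 1 Introduction

This paper asks whether side observations can speed up contextual bandit algorithms that are built on regression. Consider $K$ actions, $T$ rounds and a realizable class $\mathcal F$ with $\log|\mathcal F|=n$. Under bandit feedback the optimal regret is of order $\sqrt{KTn}$, and reductions to square-loss regression attain it [Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022]. In that setting nothing is lost by accessing $\mathcal F$ only through regression.

Feedback graphs describe richer observations: playing an action reveals the losses of its out-neighbors [Mannor and Shamir, 2011; Alon et al., 2015]. For strongly observable graphs, the independence number $\alpha$ takes the place of $K$. Zhang et al. [2023] brought regression to this setting. Their algorithm SquareCB.G has regret $\tilde O(\sqrt{\alpha T\,\mathbf{Reg}_{\mathsf{Sq}}})$, where $\mathbf{Reg}_{\mathsf{Sq}}$ is the regret of an online regression oracle.

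Two questions remain. First, that oracle is charged for all observed actions at once. For general finite classes its regret is of order $Kn$, and the guarantee is then no better than the bandit rate. Can another reduction, or another regression loss, give $\sqrt{\alpha Tn}$? Second, SquareCB.G needs the graph before it acts, and its authors ask what can be done otherwise. Zhang et al. [2024] treat this uninformed setting by assuming a realizable model of the graphs. Is some such assumption necessary?

**Contributions.** We answer both questions for all black-box reductions. Our lower bounds are unconditional and use i.i.d. data. They allow exponentially many adaptive oracle calls, arbitrary convex losses and fabricated training data.

- For every observable graph and large $n$, the optimal oracle-efficient regret is $\min\{T,\sqrt{KTn}+(\omega n)^{1/3}T^{2/3}\}$ up to a factor $\sqrt{\log K}$ (Theorem 3.2). Here $\omega$ is the independence number of the weakly observable nodes. In particular, full information is essentially no easier than bandit feedback. For least-squares oracles and long horizons, this persists when $K$ is much larger than $n$ (Theorem 3.3).
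- If the losses are conditionally independent and the graph is informed, a scalar online oracle gives the usual graph rates against adversarial contexts (Theorem 3.4).
- If the graph is uninformed, the bandit rate is again unavoidable, even with independent losses, $\alpha=2$ and $\mathbf{Reg}_{\mathsf{Sq}}=O(n)$ (Theorem 3.5).
- In ordinary contextual bandits, no such reduction avoids the factor $\sqrt K$ by which SquareCB amplifies misspecification (Theorem 3.6).

The table gives the worst-case oracle-efficient rates, up to logarithms, for undirected self-aware graphs with independence number at most $\alpha$, where $\alpha\ge2$. With unlimited oracle calls, all four entries are $O(\sqrt{\alpha Tn})$.

| | Informed graph | Uninformed graph |
|---|---|---|
| Independent losses | $\sqrt{\alpha Tn}$ | $\sqrt{KTn}$ |
| Arbitrary losses | $\sqrt{KTn}$ | $\sqrt{KTn}$ |

Our main tool (Theorem 3.1) reduces an oracle lower bound to a calculation in the convex order at a single context.

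## 2 Problem Setting and Preliminary

Let $K,T\ge2$. In round $t$ the environment chooses a context $x_t\in\mathcal X$, a directed graph $G_t$ on $[K]$ and a distribution for the loss vector $\ell_t\in[-1,1]^K$. These may depend on the past. The learner sees $x_t$ and plays $a_t$, while $\ell_t$ is drawn independently. It then observes $\ell_{t,a}$ for each out-neighbor $a$ of $a_t$.

The graph is *informed* if it is shown before the play, and *uninformed* if it is shown afterwards. The losses are *independent* if the coordinates of $\ell_t$ are independent given the past, $x_t$ and $G_t$.

**Graphs.** All graphs are observable, meaning that every node has an in-neighbor. A graph is *self-aware* if it has all self-loops. A node is *weakly observable* if it has no self-loop and some other node has no edge to it. We use three graph parameters:

- $\alpha$ is the independence number;
- $d$ is the least number of nodes whose out-neighborhoods cover the weakly observable nodes;
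- $\omega$ is the largest size of an independent set of weakly observable nodes.

Strongly observable graphs are those with $d=\omega=0$.

**Other Notations.** We write $e_a$ for a basis vector, $\delta_v$ for a point mass, and $\mathsf H^2(P,P')=\sum_v(\sqrt{P(v)}-\sqrt{P'(v)})^2$. The convex order $P\preceq P'$ means that $\mathbb E_PL\le\mathbb E_{P'}L$ for every convex $L$. The vector $f_x=f(x,\cdot)$ is the *row* of $f$ at $x$. The letters $c,C,C_0$ denote positive absolute constants.

**Realizability.** The class $\mathcal F$ is a finite list of functions $\mathcal X\times[K]\to[-1,1]$, and the learner knows a bound $n\ge\max\{1,\log|\mathcal F|\}$. Except in Theorem 3.6, we assume that some $f^\star\in\mathcal F$ satisfies $\mathbb E[\ell_t\mid\text{past},x_t,G_t]=f^\star(x_t,\cdot)$.

**Regret.** We use $\mathbf{Reg}_{\mathsf{CB}}=\mathbb E\sum_{t}[f^\star(x_t,a_t)-\min_af^\star(x_t,a)]$.

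**Regression Oracles.** The learner accesses $\mathcal F$ through the following oracles.

1. *Convex ERM.* Given convex functions $L_x:[-1,1]^K\to\mathbb R$, all but finitely many of them zero, the oracle returns the full table of the first $f\in\mathcal F$ that minimizes $L(f)=\sum_xL_x(f_x)$. We call $L$ a *convex risk*. Examples include weighted least squares and the Huber, softmax and structured hinge losses.
2. *Online regression.* The *scalar* oracle deterministically maps a history of examples $(x,a,y)$ with $y\in[-2,2]$, and a new pair $(x,a)$, to a prediction in $[-1,1]$. Its square-loss regret against $\mathcal F$ is at most $R$ on every sequence, where $R\ge1$. The *batch* oracle, used by Zhang et al. [2023], predicts a whole row and then receives labels for a set of actions. Its regret for the summed square loss is at most $R_{\rm b}$. Any history may be submitted, so these oracles can be copied and rewound. A call with $m$ past examples counts as $m+1$ calls.
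3. *Sampling.* The oracle returns the table of a uniformly random member of $\mathcal F$.

For $Q\ge2$, a *$Q$-call learner* is a randomized algorithm that makes at most $Q$ calls in total. Its other computation is unlimited. In all our lower bounds it receives all of these oracles, with $R=O(n)$ and $R_{\rm b}=O(Kn)$. These are the orders that exponential weights guarantees for finite classes. Our algorithms use only the scalar oracle.

With unlimited calls, the learner can list $\mathcal F$ and treat its greedy policies as experts. For undirected self-aware graphs, join two experts when their actions are equal or adjacent. Exp3-SET [Alon et al., 2017] then has regret $O(\sqrt{\alpha Tn})$, even for uninformed graphs.

## 3 Algorithms and Regret Bounds

We first present the general lower bound and then the regret rates.

### 3.1 Lower Bounds via the Convex Order

A *seed* is a finitely supported random tuple $(v,u,G,\ell)$ with $\mathbb E[\ell\mid v,u,G]=u$. The vector $v$ is a row of $f^\star$ and $u$ is the true mean loss, so $u=v$ in the realizable case. In informed problems, $G$ is fixed.

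Some actions are declared *informative*. Such an action yields an observation $o$, which records the action and a function of $(G,\ell)$ that determines its feedback. All other actions must have constant feedback, and they yield $o=\varnothing$. Let $\mu_o$ be the law of $v$ given $o$, so that $\mu_\varnothing$ is the prior.

A seed generates a random instance on $|\mathcal X|=32T^2$ contexts. Draw independent copies $(v_x,u_x)_{x\in\mathcal X}$ and set $f^\star_x=v_x$. In each round, draw $x_t$ uniformly, and draw $(G_t,\ell_t)$ from the seed conditioned on $(v_{x_t},u_{x_t})$. Given the instance, the rounds are i.i.d.

Fix a finite set $V\subset[-1,1]^K$ that contains the support of $v$.

**Definition.** A distribution $\nu$ on $V$ is a *$\kappa$-shadow* of $\mu$ if, for every distribution $\mu'$ on $V$, there is a distribution $\nu'$ on $V$ with
$$\nu'\preceq\mu'\qquad\text{and}\qquad \mathsf H^2(\nu',\nu)\le\kappa\,\mathrm{KL}(\mu'\|\mu).$$

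Taking $\mu'=\mu$ shows that $\nu\preceq\mu$. The definition asks that this relation survive perturbations of $\mu$.

**Theorem 3.1.** *Suppose that every $\mu_o$ has a $\kappa$-shadow $\nu_o$, where $\kappa\ge1$, and that $\nu:=\nu_\varnothing$ has full support. Put $\Lambda=2+\log(1/\min_v\nu(v))$. Suppose also that*

- *every informative action has $\mathbb E\,\mathrm{KL}(\nu_o\|\nu)\le I$;*
- *every action $a$ has $\Pr[u_a-\min_bu_b\ge\varepsilon]\ge1/4$.*

*Let $M\ge0$ be an integer with $n\ge C_0(MI+\kappa\Lambda\log Q+\log T)$. Then there is a fixed list $\mathcal F_0$ such that $\mathcal F=(\mathcal F_0,f^\star)$ has $\log|\mathcal F|\le n$, and there are valid oracles for $\mathcal F$ with the following property. On the random instance, every $Q$-call learner either*

*(i) has expected regret at least $\varepsilon/16$ in every round, or*

*(ii) plays more than $M$ informative actions with probability at least $1/16$.*

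The proof is in Appendix A.1. The idea is that, on average, a convex risk scores a table drawn from the shadows at least as well as it scores $f^\star$. The shadows may depend on the data much less than the posterior does. A short list of decoys, fixed in advance, can then match $f^\star$ on every query. The list may even be given to the learner.

### 3.2 Regret Bounds

#### 3.2.1 Informed Graphs with Arbitrary Losses

Our main theorem is matched by an inverse gap weighting rule that trains on at most one loss per round.

> **Algorithm 1.** Set $\gamma=\sqrt{KT/R}+\omega^{1/3}(T/R)^{2/3}$ and $\lambda=K/\gamma+\sqrt{\omega/\gamma}$. In each round:
>
> 1. Query the scalar oracle for a prediction $\hat f_a$ at each $(x_t,a)$. Let $b$ minimize $\hat f_a$.
> 2. Put $\Delta_a=\hat f_a-\hat f_b$ and $\bar\Delta_a=\max\{\Delta_a,\min_{a'\ne b}\Delta_{a'}\}$. Let $i(a)$ be an in-neighbor of $a$ with the smallest $\Delta$.
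> 3. Select $a$ with probability $r_a=1/(\gamma(\lambda+\bar\Delta_a))$, play $i(a)$, and append $(x_t,a,\ell_{t,a})$ to the history. With the remaining probability, play $b$.

**Theorem 3.2 (Every graph).** *Let $G_t=G$ be any observable graph.*

*(a) If $n\ge CK\log Q\log(KT)$, then for every $Q$-call learner there is a realizable i.i.d. instance with*
$$\mathbf{Reg}_{\mathsf{CB}}\ge c\min\Big\{T,\ \sqrt{\frac{KTn}{\log K}}+\Big(\frac{\omega n}{\log K}\Big)^{1/3}T^{2/3}\Big\}.$$

*(b) On every realizable instance, Algorithm 1 has $\mathbf{Reg}_{\mathsf{CB}}\le8\big(\sqrt{KTR}+(\omega R)^{1/3}T^{2/3}\big)$.*

The proof is in Appendix A.2. Part (a) allows $Q$ to be exponential in $n/(K\log KT)$. For a polynomial call budget, it applies once $n$ is a large enough multiple of $K\log^2(KT)$.

Thus all strongly observable graphs have the bandit rate, including the complete graph and the inventory and cops-and-robbers graphs of Zhang et al. [2023]. A gap also appears among weakly observable graphs. Suppose $K\ge3$, one action reveals everything and the others reveal nothing. Then $\omega=K-1$, whereas label-efficient prediction over the greedy policies has regret $O(n^{1/3}T^{2/3})$ [Cesa-Bianchi et al., 2005].

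The proof also gives a statement about supervised learning. With $T-1$ fully labeled cost vectors, a $Q$-call learner has worst-case excess cost $\Omega(\min\{1,\sqrt{Kn/(T\log K)}\})$. A single cost-sensitive classification call over the greedy policies achieves $O(\sqrt{n/T})$. Convex regression therefore costs a factor $K/\log K$ in samples, even under realizability.

For the square loss, $n$ need not be larger than $K$.

**Theorem 3.3 (Least squares).** *Restrict the ERM oracle to least squares with nonnegative weights and labels in $[-2,2]$. Suppose $n\ge C\log Q\log(KT)$ and $T\ge K^2n$. Then for every graph and every $Q$-call learner, some realizable i.i.d. instance has $\mathbf{Reg}_{\mathsf{CB}}\ge c\sqrt{KTn/\log T}$.*

The proof, which uses an explicit class, is in Appendix A.3.

#### 3.2.2 Informed Graphs with Independent Losses

When the losses are independent, all observations can be fed to the scalar oracle one at a time. Its predictions within a round then depend on labels that arrive only after the play. We resolve this by letting the oracle simulate the round first.

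> **Algorithm 2.** Given $\gamma>0$, in each round:
>
> 1. For each action $i$, run the following simulation $K^2T$ times from the current history. Visit the out-neighbors $a$ of $i$ in increasing order. At each one, query a prediction, draw a label in $\{-2,2\}$ with that mean, and append it. Let $\hat m_{ia}$ be the average label of $a$. Discard the simulated histories.
> 2. Put $\mathcal E(p,f)=\sum_ip_i\max_{a:\,i\to a}(\hat m_{ia}-f_a)^2$, where an empty maximum is $0$. Draw $a_t$ from a distribution $p_t$ that minimizes, to within $1/T$,
> $$\max_{a^\star\in[K],\,f\in[-1,1]^K}\ \langle p-e_{a^\star},f\rangle-\gamma\,\mathcal E(p,f).\tag{1}$$
> 3. Round each observed loss independently and without bias to $\{-2,2\}$. Append these examples in increasing order of action.

For each $a^\star$, the expression in (1) is linear in $p$ and concave in $f$. Step 2 is therefore a convex program that can be solved in polynomial time.

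**Theorem 3.4 (Independent losses).** *Suppose the losses are independent and the graphs are informed, with $\alpha(G_t)\le\alpha$ and $d(G_t)\le d$. For a suitable $\gamma$, Algorithm 2 has*
$$\mathbf{Reg}_{\mathsf{CB}}=O\big(\sqrt{\alpha TR\log(KT)}+(dR)^{1/3}T^{2/3}\big).$$

The proof is in Appendix A.4.

#### 3.2.3 Uninformed Graphs

**Theorem 3.5 (Uninformed graphs).** *Suppose $n\ge CK^2\log Q\log(KT)$. For every $Q$-call learner there is a realizable i.i.d. instance with independent losses and uninformed graphs such that*
$$\mathbf{Reg}_{\mathsf{CB}}\ge c\min\{T,\sqrt{KTn/\log K}\}.$$
*All graphs in this instance are undirected and self-aware with $\alpha=2$, and the batch oracle has $R_{\rm b}=O(n)$.*

Hence no efficient reduction extends the guarantee $\tilde O(\sqrt{\alpha TR_{\rm b}})$ of SquareCB.G to uninformed graphs. SquareCB, which ignores side observations, matches the lower bound up to $\sqrt{\log K}$.

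#### 3.2.4 Misspecified Classes

Call $\mathcal F$ *$\zeta$-misspecified* if one of its members is uniformly within $\zeta$ of the true mean loss. Regret is now measured with the true mean. SquareCB has regret $O(\zeta\sqrt K\,T+\sqrt{KTn})$ [Foster and Rakhlin, 2020]. Exp4 over the greedy policies has regret $2\zeta T+O(\sqrt{KTn})$ [Auer et al., 2002].

**Theorem 3.6 (Misspecification).** *Suppose $0<\zeta\le1/(2\sqrt K)$ and $n\ge CK^2\log Q\log(KT)$. Under bandit feedback, every $Q$-call learner has regret at least $c\,\zeta\sqrt K\,T$ on some $\zeta$-misspecified i.i.d. instance.*

Theorems 3.5 and 3.6 are proved in Appendix A.5.

## 4 Examples with Closed-Form Shadows

This section gives the three seeds to which we apply Theorem 3.1. Their shadows are computed in Appendix B.

For a power of two $k$, let $\mathcal C_k\subset\{\pm1\}^k$ consist of the rows of a Hadamard matrix and their negatives. A uniform $h\in\mathcal C_k$ has $\mathbb Eh=0$ and $\mathbb Ehh^\top=\mathrm{Id}$. When a seed uses only $k$ actions, we write rows in those coordinates. Unless stated otherwise, the remaining actions have the known constant loss $3/4$. Each of them has gap at least $1/4$.

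**Correlated Losses.** Let $0<\varepsilon\le1/8$ and $\rho=8\varepsilon^2/k$. The row $v=u$ is distributed as follows:

- each *spike* $\pm\varepsilon e_a$ has probability $1/(4k)$;
- each *dense row* $h/2$, with $h\in\mathcal C_k$, has probability $\rho/(2k)$;
- the row $0$ has probability $1/2-\rho$.

If $v$ is a spike or $0$, draw $\ell\in\mathcal C_k$ with probability $(1+\langle v,\ell\rangle)/(2k)$. If $v=h/2$, let $\ell=h$ with probability $3/4$ and $\ell=-h$ otherwise. In both cases $\mathbb E[\ell\mid v]=v$. Informative actions observe all of $\ell$.

**Proposition 1.** *This seed has shadows with $\kappa=O(k)$, $I=8\varepsilon^2\log(4k)/k$ and $\min\nu=4\varepsilon^2/k^2$.*

An observation carries order $\varepsilon^2$ nats about $v$, but only about a $1/k$ fraction of this remains in the shadow. The reason is that the posterior tilts of all spikes add up to a multiple of $\ell$. A tiny mass at the dense row $-\ell/2$ cancels them.

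**An Isolated Node.** Let $0<\varepsilon\le1/8$, $\rho=8\varepsilon^2$ and $\theta=1-1/K$. Let $\tau$ put mass $(1-\rho)/2$ on each of $\pm\varepsilon$ and mass $\rho/2$ on each of $\pm1/2$. Draw $z\sim\tau$ and an independent uniform $\pi\in[K]$, and set $v=u=ze_\pi$.

Let $j=\pi$ with probability $\theta$, and otherwise draw $j$ uniformly. The graph has all self-loops, isolates $j$, and is a clique on the other nodes. Given $v$ and $j$, the losses are independent signs with mean $v$.

**Proposition 2.** *This seed has shadows with $\kappa=O(K^2)$, $I=O(\varepsilon^2\log K/K)$ and $\min\nu=4\varepsilon^2/K^2$.*

**A Misspecified Row.** Let $k\ge2$ and $0<\varepsilon\le1/4$. Draw $\sigma\in\{\pm1\}$, $\pi\in[k]$ and $h\in\mathcal C_k$ independently and uniformly. Set
$$u=\varepsilon\sigma e_\pi+\varepsilon h/\sqrt k,\qquad v=\varepsilon\sigma e_\pi-\varepsilon h/\sqrt k.$$
The losses are independent signs with mean $u$, and the feedback is bandit.

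**Proposition 3.** *This seed has shadows with $\kappa=O(k^2)$, $I=0$ and $\min\nu\ge1/(8k^2)$.*

## 5 Related Work

Feedback graphs were introduced by Mannor and Shamir [2011] and classified by Alon et al. [2015]. Cohen et al. [2016] study graphs that are never revealed. The closest works to ours are Zhang et al. [2023, 2024], whose bounds are stated in terms of the batch regret. Gong and Zhang [2023] give a $\tilde O(\sqrt{\alpha Tn})$ bound using offline least squares. They assume i.i.d. contexts, informed strongly observable graphs and independent rewards. Theorem 3.4 allows adversarial contexts and weak observability. Theorems 3.2 and 3.5 show that neither independence nor informed graphs can be dropped.

Regression oracles for contextual bandits were developed by Foster et al. [2018], Foster and Rakhlin [2020] and Simchi-Levi and Xu [2022]. Algorithm 1 adapts the sampling rule of Abe and Long [1999]. Program (1) follows Foster et al. [2021] and Zhang et al. [2023], and its analysis uses probability matching as in Russo and Van Roy [2016].

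For an average notion of misspecification, Krishnamurthy et al. [2021] prove a $\sqrt K$ lower bound for sampling rules that depend on the context through one member of $\mathcal F$. Amortila et al. [2024] avoid amplification in regression by a nonconvex method and ask about its computational cost. Theorem 3.6 concerns uniform misspecification and places no restriction on the form of the reduction.

Oracle lower bounds are known for adversarial, smoothed and transductive online learning [Hazan and Koren, 2016; Block et al., 2022; Wu, 2026], and for multicalibration [Okoroafor, 2026]. Those problems are hard even with a classification oracle, whereas our full-information problem is easy with one. Osokin et al. [2017] quantify the cost of a quadratic surrogate when there are many labels. Our rare dense rows resemble the outliers that Long and Servedio [2010] use against convex boosters.

Our decoy construction borrows three ideas: random codebooks from mismatched decoding [Merhav et al., 1994], the conditioning argument of Csiszár [1984], and the nets of Haussler and Welzl [1987]. The new ingredient is the stable convex-order comparison, which handles all adaptively chosen convex risks with one list.

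## 6 Discussion

For large classes, we have determined what a reduction to convex regression can gain from a feedback graph. With arbitrary correlations it gains essentially nothing over bandit feedback in the worst case. With independent losses and informed graphs it recovers the usual graph rates.

The lower bounds concern black-box access. They do not preclude better algorithms for structured classes, such as linear models. Two quantitative questions remain open: the factor $\sqrt{\log K}$ in Theorem 3.2, and the rate for general convex losses when $K$ is much larger than $n$. It would also be useful to find a practical nonconvex training objective that benefits from correlated side observations.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
- N. Alon, N. Cesa-Bianchi, O. Dekel and T. Koren. Online learning with feedback graphs: Beyond bandits. *COLT*, 2015.
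- N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour and O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.*, 2017.
- P. Amortila, T. Cao and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216, 2024.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- A. Block, Y. Dagan, N. Golowich and A. Rakhlin. Smoothed online learning is as easy as statistical learning. *COLT*, 2022.
- N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.
- A. Cohen, T. Hazan and T. Koren. Online learning with feedback graphs without the graphs. *ICML*, 2016.
- I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 1984.
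- U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.*, 2006.
- D. Foster, A. Agarwal, M. Dudík, H. Luo and R. Schapire. Practical contextual bandits with regression oracles. *ICML*, 2018.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- X. Gong and J. Zhang. Stochastic graph bandit learning with side-observations. arXiv:2308.15107, 2023.
- D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.
- S. K. Krishnamurthy, V. Hadad and S. Athey. Adapting to misspecification in contextual bandits with offline regression oracles. *ICML*, 2021.
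- P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Mach. Learn.*, 2010.
- S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. *NeurIPS*, 2011.
- N. Merhav, G. Kaplan, A. Lapidoth and S. Shamai. On information rates for mismatched decoders. *IEEE Trans. Inf. Theory*, 1994.
- P. Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363, 2026.
- A. Osokin, F. Bach and S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. *NeurIPS*, 2017.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.*, 2022.
- C. Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.
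- M. Zhang, Y. Zhang, O. Vrousgou, H. Luo and P. Mineiro. Practical contextual bandits with feedback graphs. *NeurIPS*, 2023.
- M. Zhang, Y. Zhang, H. Luo and P. Mineiro. Efficient contextual bandits with uninformed feedback graphs. *ICML*, 2024.

## A Omitted Details in Section 3

Throughout, $s=\log(64Q)$. A list $\mathcal F_0$ *hides* a distribution $\mu$ over tables if every admissible risk $L$ satisfies
$$\mu\Big\{f:\ L(f)<\min_{g\in\mathcal F_0}L(g)\Big\}\le e^{-s}.$$
All convex risks are admissible, except in Appendix A.3, where only the least-squares risks of Theorem 3.3 are.

### A.1 Proof of Theorem 3.1

**Lemma A.1 (Decoys).** *For every $J\ge0$ there is a list $\mathcal F_0$ of tables in $V^{\mathcal X}$, with*
$$s\le\log|\mathcal F_0|=O(J+\kappa\Lambda s+\log|\mathcal X|),$$
*that hides every product law $\mu=\bigotimes_x\mu_x$ whose factors have $\kappa$-shadows $\nu_x$ with $\sum_x\mathrm{KL}(\nu_x\|\nu)\le J$.*

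*Proof.* Put $D=2J+2\kappa\Lambda s$, $p=e^{-13(D+\log2)}$ and $N=|\mathcal X||V|$.

*The list.* A *threshold set* is a set $\{g\in V^{\mathcal X}:\sum_xc_x(g_x)<\theta\}$, for arbitrary functions $c_x:V\to\mathbb R$ and $\theta\in\mathbb R$. Under one-hot encoding, threshold sets are halfspaces in $\mathbb R^N$. By Sauer's lemma there are at most $(|V|^{|\mathcal X|}+1)^{N+1}\le e^{2N^2}$ of them.

Draw $\lceil3N^2/p\rceil$ tables independently from $\nu^{\otimes\mathcal X}$. By a union bound, with positive probability they meet every threshold set of measure at least $p$. Fix such a draw. Let $\mathcal F_0$ list all tables obtained from a drawn table by replacing one row with an element of $V$. The size bounds follow, since $\log|V|\le\Lambda$.

*From the posterior to its shadow.* Fix $\mu$ as in the statement and a convex risk $L$, and let $\theta=\min_{\mathcal F_0}L$. Suppose for contradiction that $\mu\{L<\theta\}>e^{-s}$. Let $\mu'$ be $\mu$ conditioned on this event, with marginals $\mu'_x$. Since $\mu$ is a product law,
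$$\sum_x\mathrm{KL}(\mu'_x\|\mu_x)\le\mathrm{KL}(\mu'\|\mu)<s.$$
Choose $\nu'_x\preceq\mu'_x$ with $\mathsf H^2(\nu'_x,\nu_x)\le\kappa\,\mathrm{KL}(\mu'_x\|\mu_x)$, and let $\nu'=\bigotimes_x\nu'_x$. The convex order gives
$$\mathbb E_{\nu'}L\le\mathbb E_{\mu'}L<\theta.\tag{2}$$
Lemma C.1 gives
$$\mathrm{KL}(\nu'\|\nu^{\otimes\mathcal X})\le\sum_x\big[2\,\mathrm{KL}(\nu_x\|\nu)+2\Lambda\,\mathsf H^2(\nu'_x,\nu_x)\big]\le D.\tag{3}$$

*From the shadow to a decoy.* For $g\sim\nu'$, the variables $Z_x=L_x(g_x)-\min_VL_x$ are independent and nonnegative. Let $x_0$ maximize $\mathbb EZ_x$. By Lemma C.2, with probability at least $1/13$ we have $\sum_{x\ne x_0}Z_x\le\sum_x\mathbb EZ_x$. By (2), the threshold set
$$B=\Big\{g:\ \min_VL_{x_0}+\sum_{x\ne x_0}L_x(g_x)<\theta\Big\}$$
therefore has $\nu'(B)\ge1/13$.

Data processing and (3) give $D\ge\nu'(B)\log(1/\nu^{\otimes\mathcal X}(B))-\log2$. Hence $\nu^{\otimes\mathcal X}(B)\ge p$, and some drawn table lies in $B$. Replace its row at $x_0$ by a minimizer of $L_{x_0}$ over $V$. The result belongs to $\mathcal F_0$ and has risk below $\theta$, a contradiction. ∎

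**The online oracles.** Scalar square loss is $1/18$-exp-concave on our ranges, and batch square loss is $1/(18K)$-exp-concave. The mean prediction of exponential weights thus has regret at most $18n$ and $18Kn$, respectively.

Our oracles run exponential weights on $\mathcal F_0$ until the end of the first prefix of the history on which $f^\star$ has strictly smaller loss than every member of $\mathcal F_0$. They then restart on $\mathcal F$. Before the last example of that prefix, competing with $\mathcal F_0$ is the same as competing with $\mathcal F$. So on every sequence the regret is at most twice that of exponential weights, plus the excess loss on one example. This gives $R=O(n)$ and $R_{\rm b}=O(Kn)$.

**The blind run.** In the *blind run*, the learner faces the true environment, but all oracles answer using $\mathcal F_0$ alone. Condition on the contexts, the observations, and the randomness of the learner and the oracles so far. Until a context repeats, the posterior of $f^\star$ is $\bigotimes_x\mu_{o_x}$, where $o_x=\varnothing$ if nothing has been observed at $x$. Indeed, the rows are independent, each observation concerns one row, and the blind oracles reveal nothing further.

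**Lemma A.2 (Simulation).** *Assume the gap condition of Theorem 3.1 and $|\mathcal F_0|\ge e^s$. Suppose that, with probability at least $63/64$, the list $\mathcal F_0$ hides every posterior of the blind run that precedes both the first repeated context and the $(M+1)$-st informative observation. Then (i) or (ii) of Theorem 3.1 holds.*

*Proof.* Couple the real and blind runs. Monitor the blind run until a context repeats, an unhidden posterior occurs, or the $(M+1)$-st informative action is chosen.

While we monitor, an ERM answer differs from the real one only if $f^\star$ strictly beats $\mathcal F_0$. This has conditional probability at most $e^{-s}$. An online answer differs only if the same event occurs for the square loss of some prefix, and each prefix is counted as a call. Sampling answers can be coupled to differ with probability $1/(|\mathcal F_0|+1)\le e^{-s}$. Some monitored answer therefore differs with probability at most $Qe^{-s}=1/64$.

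A context repeats with probability at most $T^2/(2|\mathcal X|)=1/64$. Thus, outside an event of probability $3/64$, the runs agree through the choice of the $(M+1)$-st informative action, or to the end if there is none.

Let $O$ be the event that the blind run plays more than $M$ informative actions. If $\Pr[O]\ge1/8$, then (ii) holds. Otherwise, fix a round $t$. When $x_t$ is new, the blind action is independent of $u_{x_t}$. The real action therefore has gap at least $\varepsilon$ with probability at least
$$\frac14\cdot\frac{63}{64}-\frac3{64}-\frac18>\frac1{16}.$$
Gaps are nonnegative, so (i) holds. ∎

*Proof of Theorem 3.1.* Take $\mathcal F_0$ from Lemma A.1 with $J=64MI$. For large $C_0$ we have $\log|\mathcal F|\le n$. In the blind run, the sum $\sum_x\mathrm{KL}(\nu_{o_x}\|\nu)$ starts at $0$. Each informative observation at a new context increases it by at most $I$ in conditional expectation. By Markov's inequality, with probability at least $63/64$ it stays at most $J$ during the period considered in Lemma A.2. That lemma now applies. ∎

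### A.2 Proof of Theorem 3.2

**Lower bound, first term.** Use Proposition 1 with the largest power of two $k\le K$. Declare all actions informative, which is valid for every graph. Each of the $k$ actions has gap at least $\varepsilon$ if its own spike is positive or another action has a negative spike. This event has probability $1/4$.

Take $M=T$ and $\varepsilon=c_1\min\{1,\sqrt{kn/(T\log4k)}\}$, where $c_1\le1/8$ is a small constant. Then $MI\le8c_1^2n$, $\kappa=O(K)$ and $\Lambda=O(\log KT)$. Theorem 3.1 applies when $C$ is large. Alternative (ii) is impossible, so each round has expected regret at least $\varepsilon/16$. The last round gives the statement about supervised learning.

**Lower bound, second term.** Suppose $\omega\ge1$, and let $k$ be the largest power of two with $k\le\omega$. Place the seed of Proposition 1 on an independent set of $k$ weakly observable nodes. If $k=1$, also choose another node with no edge to this one and give it constant loss $0$. All other nodes have loss $3/4$, and only they are informative. The gap condition holds as before.

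Take $\varepsilon=c_1\min\{1,(kn/(T\log4k))^{1/3}\}$ and $M=\lfloor\varepsilon T\rfloor$. Then $MI\le8c_1^3n$, so Theorem 3.1 applies again. Every informative play costs at least $1/4$. Either alternative therefore gives regret at least $\varepsilon T/64$.

Both bounds hold on average over the random instance, and hence each holds for some fixed instance. The larger of the two proves (a).

**Upper bound.** The algorithm is well defined because $\sum_ar_a\le K/(\gamma\lambda)\le1$. Fix a round. Write $f=f^\star(x_t,\cdot)$ and $\mathcal E_t=\sum_ar_a(f_a-\hat f_a)^2$. By AM–GM,
$$|f_a-\hat f_a|\le\tfrac14(\lambda+\bar\Delta_a)+\gamma\mathcal E_t.$$
For $a\ne b$ we have $\bar\Delta_b\le\bar\Delta_a=\Delta_a$. Hence, for every $a$,
$$|f_a-f_b-\Delta_a|\le\tfrac12(\lambda+\Delta_a)+2\gamma\mathcal E_t.$$
Apply this to the played action and to the best action. With $c_a=\Delta_{i(a)}$, the expected regret of the round is at most $\frac32\sum_ar_ac_a+\lambda+4\gamma\mathcal E_t$.

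For $z\in[0,2]$, let $U_z=\{a:\bar\Delta_a\le z<c_a\}$. If $U_z$ is nonempty, the set $\{a:\Delta_a\le z\}$ contains $U_z$, has at least two elements, and sends no edge to $U_z$. So $U_z$ is an independent set of weakly observable nodes, and $|U_z|\le\omega$. It follows that
$$\sum_ar_ac_a\le\frac K\gamma+\frac1{\gamma\lambda}\sum_a(c_a-\bar\Delta_a)_+=\frac K\gamma+\frac1{\gamma\lambda}\int_0^2|U_z|\,dz\le\frac K\gamma+\frac{2\omega}{\gamma\lambda}\le2\lambda.$$
By realizability, the expected excess square loss of the oracle in round $t$ is $\mathcal E_t$, so $\mathbb E\sum_t\mathcal E_t\le R$. Thus $\mathbf{Reg}_{\mathsf{CB}}\le4\lambda T+4\gamma R$. Substituting $\gamma$ and $\lambda$ gives (b). ∎

### A.3 Proof of Theorem 3.3

Let $k$ be the largest power of two with $k\le K$. Put $\varepsilon^2=c_1kn/(T\log KT)$ for a small constant $c_1$. Since $T\ge K^2n$, we have $\varepsilon^2\le1/(64k)$.

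Let $v=u=\sigma\varepsilon e_\pi$ be a uniform spike, and draw $\ell\in\mathcal C_k$ with probability $(1+\langle v,\ell\rangle)/(2k)$. All actions observe $\ell$, and the gap condition holds. Under the posterior, $\pi$ is uniform and $\mathbb E[\sigma\mid\pi]=\varepsilon\ell_\pi$. At unobserved contexts the same holds with $\ell=0$.

Set $m=\lceil10T\varepsilon^2/k+360(s+1)\rceil$. Let $\mathcal F_0$ contain all tables with at most $m$ nonzero rows, taken from
$$V_0=\{0\}\cup\{\pm2^i\varepsilon e_a:\ i\in\mathbb Z_{\ge0},\ 2^i\varepsilon\le1\}\cup\tfrac12\mathcal C_k.$$
For suitable constants, $m\le n\le|\mathcal X|$, $|\mathcal F_0|\ge e^s$ and $\log(|\mathcal F_0|+1)\le n$, because $\log|\mathcal F_0|=O(m\log KT)$. By Lemma A.2 with $M=T$, it suffices to show that $\mathcal F_0$ hides every posterior with at most $T$ observed contexts.

After merging repeated examples, a query has one weight $w_{xa}\ge0$ and one label $y_{xa}\in[-2,2]$ for each pair $(x,a)$. Minimizing it is the same as maximizing the total *gain*, where
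$$\Gamma_x(v)=\sum_aw_{xa}(2y_{xa}v_a-v_a^2).$$
Let $g_x=\max_{V_0}\Gamma_x\ge0$ and $Z_x=\Gamma_x(v_x)\le g_x$. Let $S$ contain the $m$ contexts with the largest $g_x$, and put $\tau=\min_Sg_x$. Some decoy has gain $\sum_Sg_x$. If $\tau=0$, then $f^\star$ cannot beat it. So assume $\tau>0$, and put $\eta=1/(72\tau)$.

Fix $x\notin S$ and an action $a$, and drop the subscripts. There are two cases.

*Case 1: $w\varepsilon^2\le4\tau$.* We claim that $wy^2\le4\tau$. This is clear if $|y|<\varepsilon$. Otherwise $V_0$ contains a row $ze_a$ with $zy>0$ and $|y|/4\le|z|\le|y|$. Its gain is at least $wy^2/4$ and at most $\tau$, which proves the claim.

Given $\pi=a$, we thus have $|Z|\le12\tau$, $Z^2\le36\tau w\varepsilon^2$ and $\mathbb EZ=w\varepsilon^2(2y\ell_a-1)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E[e^{\eta Z}\mid\pi=a]\le1+2\eta\varepsilon^2w(y\ell_a-\tfrac14)\le1+\varepsilon^2/9.\tag{4}$$
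The last step uses $y\ell_a-\frac14\le y^2$.

*Case 2: $w\varepsilon^2>4\tau$.* Given $\pi=a$, we always have $Z\le\tau$. With probability at least $2/5$ we have $y\sigma\le0$, and then $Z\le-4\tau$. Hence
$$\mathbb E[e^{\eta Z}\mid\pi=a]\le\tfrac35e^{1/72}+\tfrac25e^{-1/18}<0.99.$$

If some action is in Case 2, then $\mathbb Ee^{\eta Z_x}\le1-0.01/k+\varepsilon^2/9\le1$. Otherwise, average the first inequality of (4) over $a$. At an unobserved context the result is at most $1$. At an observed context it is $1+2\eta\varepsilon^2\Gamma_x(\ell/2)/k\le1+\varepsilon^2/(36k)$.

By Markov's inequality, except with probability $e^{-s-1}$,
$$\sum_{x\notin S}Z_x\le72\tau\Big(\frac{T\varepsilon^2}{36k}+s+1\Big)\le\frac{\tau m}5.$$
For $x\in S$, the events $Z_x\le0$ are independent and have probability at least $2/5$. By Hoeffding's inequality, at least $m/5$ of them occur, except with probability $e^{-2m/25}\le e^{-s-1}$. In that case $\sum_SZ_x\le\sum_Sg_x-\tau m/5$. Adding the two bounds shows that $f^\star$ beats all decoys with probability at most $e^{-s}$. ∎

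### A.4 Proof of Theorem 3.4

The claim is trivial if $T<R\max\{1,d\}$. Otherwise take
$$\gamma=16\big(\sqrt{\alpha T\log(KT)/R}+d^{1/3}(T/R)^{2/3}\big)\ge16\max\{1,d\}.$$

**Estimation.** Fix a round and write $f=f^\star(x_t,\cdot)$. For an action $i$, let $\hat P_i$ be the law of the simulated labels, with means $m_{ia}$. Let $P_i$ be the law of the rounded real labels when $i$ is played. By independence, $P_i$ is a product law with means $f_a$.

Let $\hat y_a$ be the oracle's prediction after the earlier labels of the round. The conditional probabilities of $\hat P_i$ are $\frac12\pm\hat y_a/4\in[\frac14,\frac34]$. Pinsker's inequality, the chain rule and $\mathrm{KL}\le\chi^2$ give
$$\max_{a:\,i\to a}(m_{ia}-f_a)^2\le8\,\mathrm{KL}(P_i\|\hat P_i)\le\frac83\,\mathbb E_{P_i}\sum_{a:\,i\to a}(\hat y_a-f_a)^2.$$
Each real label has mean $f_a$ given all earlier labels. So the last expectation is the oracle's expected excess loss in the round. Also $\mathbb E\sum_{i\to a}(\hat m_{ia}-m_{ia})^2\le4/T$, where the sum is over all edges. Therefore
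$$\mathbb E\sum_t\mathcal E(p_t,f^\star(x_t,\cdot))\le6R+8.\tag{5}$$

**Decision.** By the minimax theorem, to bound the minimum of (1) it suffices to respond to an arbitrary prior on $(a^\star,f)$. Let $q$ be the law of $a^\star$. Let $D$ be a set of at most $d$ nodes that covers the weakly observable nodes. Put $\eta=(\gamma d)^{-1/2}$, or $\eta=0$ if $d=0$, and set
$$p=\Big(1-\frac1\gamma-\eta|D|\Big)q+\frac{\mathbf 1}{\gamma K}+\eta\mathbf 1_D\ \ge\ \frac q2.$$
Let $W_a=\sum_{i\to a}p_i$ and $\tilde m_a=W_a^{-1}\sum_{i\to a}p_i\hat m_{ia}$. Jensen's inequality gives $W_a(\tilde m_a-f_a)^2\le\mathcal E(p,f)$ for every $a$.

Put $z=q-e_{a^\star}$. Since $\|z\|_1\le2$, AM–GM and Cauchy–Schwarz give
$$\langle z,f-\tilde m\rangle\le\sqrt{\mathcal E(p,f)}\sum_a\frac{|z_a|}{\sqrt{W_a}}\le\gamma\mathcal E(p,f)+\frac1{2\gamma}\sum_a\frac{|z_a|}{W_a}.$$
We have $\mathbb Ez=0$ and $\mathbb E|z_a|=2q_a(1-q_a)$. Adding the cost $\langle p-q,f\rangle$, the expected objective is at most
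$$\frac2\gamma+2\sqrt{\frac d\gamma}+\frac1\gamma\sum_a\frac{q_a(1-q_a)}{W_a}.$$
We split the last sum by type of node.

- Nodes with self-loops contribute at most $8\alpha\log(4K^2\gamma)$, by Lemma C.3 applied to the subgraph they induce.
- Other strongly observable nodes have $W_a\ge(1-q_a)/2$ and contribute at most $2$.
- Weakly observable nodes have $W_a\ge\eta$ and contribute at most $\sqrt{\gamma d}$.

Together with (5), this gives
$$\mathbf{Reg}_{\mathsf{CB}}=O\big(T\alpha\log(K\gamma)/\gamma+T\sqrt{d/\gamma}+\gamma R\big).$$
Substituting $\gamma$ finishes the proof. ∎

### A.5 Proofs of Theorems 3.5 and 3.6

In both proofs all actions are informative and $M=T$, so Theorem 3.1 gives regret at least $\varepsilon T/16$.

**Theorem 3.5.** Use Proposition 2 with $\varepsilon=c_1\min\{1,\sqrt{Kn/(T\log K)}\}$. Each action has gap at least $\varepsilon$ with probability $1/2$. Also $MI=O(c_1^2n)$ and $\kappa\Lambda=O(K^2\log KT)$. Theorem 3.1 therefore applies.

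It remains to supply a batch oracle with $R_{\rm b}=O(n)$. Every row of every member of $\mathcal F$ has at most one nonzero entry, of size at most $1/2$. Draw rows $v,v'$ independently from the current exponential weights, and let $\bar v$ be their mean. Restrict all vectors to the labeled actions. With $g=2(\bar v-y)$, put
$$Z=\|v-y\|_2^2-\|\bar v-y\|_2^2=\langle g,v-\bar v\rangle+\|v-\bar v\|_2^2.$$
Here $\|g\|_\infty\le5$, $|Z|\le6$ and $\mathbb EZ=\mathbb E\|v-\bar v\|_2^2$. Since $v-v'$ has at most two nonzero entries,
$$\mathbb E\langle g,v-\bar v\rangle^2=\tfrac12\mathbb E\langle g,v-v'\rangle^2\le25\,\mathbb E\|v-v'\|_2^2=50\,\mathbb EZ.$$
Thus $\mathbb EZ^2\le102\,\mathbb EZ$, and so $\mathbb Ee^{-Z/102}\le1$. Exponential weights with rate $1/102$ therefore has regret at most $102n$, and its excess loss on one example is at most $6$. Use this rate in the construction of Appendix A.1. ∎

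**Theorem 3.6.** Use Proposition 3 with the largest power of two $k\le K$ and $\varepsilon=\zeta\sqrt k/2$. Then $\|u-v\|_\infty=\zeta$.

To check the gap condition, fix distinct $a,b\in[k]$. Action $a$ has gap at least $\varepsilon$ in each of two cases:

- $\pi\ne a$, $\sigma=-1$ and $h_\pi\le h_a$;
- $\pi=a$, $\sigma=1$ and $h_b\le h_a$.

By the symmetry $h\mapsto-h$, these cases have total probability at least $1/4$. Since $I=0$, Theorem 3.1 applies. ∎

## B Omitted Details in Section 4

All our shadows are obtained by moving mean-zero pieces of the posterior to the origin. In each example, $V$ is the support of $v$ together with $0$. We write $|\xi|$ for the total mass of a measure $\xi$.

**Lemma B.1.** *Let $\xi_1,\xi_2$ be nonnegative measures on $V\setminus\{0\}$, possibly zero, with $\sum_v\xi_i(v)v=0$. Put $\eta_i=|\xi_i|\delta_0-\xi_i$ and $\nu=\mu+\eta_1+\eta_2$. Suppose that $\nu\ge\beta\mu$ for some $\beta\in(0,1]$. Suppose also that, for some $\lambda\ge1$,*
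$$E_i:=\sum_v\frac{\eta_i(v)^2}{\mu(v)+\nu(v)}\le\lambda\mu(w)\qquad\text{for all }w\in\operatorname{supp}\xi_i.$$
*Then $\nu$ is a $(54\lambda/\beta)$-shadow of $\mu$. Moreover, $E_i\le2|\xi_i|$ whenever $\nu\ge0$.*

*Proof.* The last claim follows from $\xi_i\le\mu$ and $|\xi_i|\le\nu(0)$.

Given $\mu'$, let $t_i=\max_{w\in\operatorname{supp}\xi_i}(1-\mu'(w)/\mu(w))_+$, with $t_i=0$ if $\xi_i=0$. Define
$$\nu'=\mu'+\sum_i(1-t_i)\eta_i.$$
At a point $w$ in either support,
$$\sum_i(1-t_i)\xi_i(w)\le\frac{\mu'(w)}{\mu(w)}\sum_i\xi_i(w)\le(1-\beta)\mu'(w).$$
Hence $\nu'\ge\beta\mu'$, and $\nu'$ is a distribution. Jensen's inequality gives $\int L\,d\eta_i\le0$ for convex $L$, so $\nu'\preceq\mu'$.

Let $\mathsf D(P,P')=\sum_v(P(v)-P'(v))^2/(P(v)+P'(v))$. Recall that $\mathsf H^2\le\mathsf D\le2\mathsf H^2\le2\,\mathrm{KL}$. We have
$$\nu'-\nu=\mu'-\mu-\sum_it_i\eta_i,\qquad \nu'+\nu\ge\max\{\beta(\mu'+\mu),\ \tfrac\beta2(\mu+\nu)\}.$$
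Therefore
$$\mathsf D(\nu',\nu)\le\frac3\beta\mathsf D(\mu',\mu)+\frac6\beta\sum_it_i^2E_i.$$
If $t_i>0$ is attained at $w$, then $\mathsf D(\mu',\mu)\ge t_i^2\mu(w)/2\ge t_i^2E_i/(2\lambda)$. So $\mathsf D(\nu',\nu)\le(27\lambda/\beta)\,\mathsf D(\mu',\mu)$, which proves the lemma. ∎

### B.1 Correlated Losses

The marginal law of $\ell$ is uniform on $\mathcal C_k$. By Bayes' rule, the posterior is
$$\mu_\ell(\pm\varepsilon e_a)=\frac{1\pm\varepsilon\ell_a}{4k},\qquad\mu_\ell(\ell/2)=\frac{3\rho}4,\qquad\mu_\ell(-\ell/2)=\frac\rho4,\qquad\mu_\ell(0)=\frac12-\rho.$$
Apply Lemma B.1 with a single piece, namely
$$\xi_\varnothing=\frac\varepsilon{4k}\sum_a(\delta_{\varepsilon e_a}+\delta_{-\varepsilon e_a})\qquad\text{or}\qquad\xi_\ell=\frac\varepsilon{2k}\sum_a\delta_{\varepsilon\ell_ae_a}+\frac{\varepsilon^2}k\,\delta_{-\ell/2}.$$
Both have mean zero. No atom loses more than half of its mass, so $\beta=1/2$.

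In the sum $E$, the spikes contribute at most $\varepsilon^2/2$, the dense row at most $\varepsilon^2/3$, and the origin at most $(5\varepsilon/8)^2/(3/4)$. Thus $E\le2\varepsilon^2$. Every atom in the support of the piece has $\mu_o$-mass at least $2\varepsilon^2/k$. So $\lambda=k$ and $\kappa=108k$.

Both $\nu$ and $\nu_\ell$ give each spike mass $(1-\varepsilon)/(4k)$. Each dense row has $\nu$-mass $\rho/(2k)=4\varepsilon^2/k^2$, which is the minimum of $\nu$. Finally, $\nu_\ell(0)=\nu(0)+\rho/8\le2\nu(0)$. Hence
$$\mathrm{KL}(\nu_\ell\|\nu)\le\frac{3\rho}4\log\frac{3k}2+\frac\rho8\log\frac k4+\frac\rho4\le\rho\log(4k).$$
This proves Proposition 1. ∎

### B.2 An Isolated Node

Call the amplitudes $\pm\varepsilon$ *light* and the amplitudes $\pm1/2$ *heavy*.

**The prior.** Let $\xi_1$ and $\xi_2$ be $\theta$ times the light and heavy parts of $\mu_\varnothing$. Then
$$\nu(ze_a)=\tau(z)/K^2,\qquad\nu(0)=\theta.$$
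Each atom in the support of $\xi_i$ has prior mass at least $|\xi_i|/(2K)$. Lemma B.1 applies with $\beta=1/K$ and $\lambda=4K$.

**The posterior.** An observation consists of the action, the node $j$ and a vector $y$. Here $y_a=\ell_a$ if $a$ is observed, and $y_a=0$ otherwise. The node $j$ is uniform, and given $j$ the observed signs are uniform. Hence
$$\mu_o(ze_a)=\big(\theta\,\mathbf 1\{a=j\}+K^{-2}\big)\,\tau(z)\,(1+zy_a).$$
We remove mass only from the term containing $\theta$, so $\beta=K^{-2}$ is valid in both cases below.

*Case 1: the learner did not play $j$.* Then $y_j=0$. Let $\xi_1$ and $\xi_2$ be the light and heavy parts of $\theta\tau$ on the axis $e_j$. Each piece has two equal atoms, so $\lambda=4$ is valid. The shadow has $\nu_o(ze_a)=\nu(ze_a)(1+zy_a)$ and $\nu_o(0)=\nu(0)$. Thus
$$\mathrm{KL}(\nu_o\|\nu)\le\chi^2(\nu_o\|\nu)\le\mathbb E_\tau[z^2]/K\le3\varepsilon^2/K.$$

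*Case 2: the learner played $j$.* This has probability $1/K$, and only $y_j$ is nonzero. By symmetry, assume $y_j=1$. With $\theta'=\theta(1-\rho)$, take
$$\xi_1=\theta'\,\frac{1-\varepsilon}2\,(\delta_{\varepsilon e_j}+\delta_{-\varepsilon e_j}),\qquad\xi_2=\theta'\big(\varepsilon\,\delta_{\varepsilon e_j}+2\varepsilon^2\delta_{-e_j/2}\big).$$
Both pieces have mean zero. Together they remove the whole light part of the $\theta$-term, and at most its mass $2\theta\varepsilon^2$ at $-e_j/2$.

The first piece allows $\lambda=4$. Each of the three terms of $E_2$ is at most $2\varepsilon^2$, and both atoms of $\xi_2$ have $\mu_o$-mass at least $\varepsilon^2$. So $\lambda=6$ is valid for both pieces.

The terms of $\mathrm{KL}(\nu_o\|\nu)$ are as follows.

- The axes other than $e_j$ contribute $0$.
- The light atoms on $e_j$ have likelihood ratios $1\pm\varepsilon$ and contribute at most $\varepsilon^2$.
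- The heavy atoms on $e_j$ have total mass at most $\rho$ and ratios at most $2K^2$. They contribute at most $\rho\log(2K^2)$.
- The origin contributes at most $0$, because $\nu_o(0)=\theta'(1+2\varepsilon^2)\le\theta$.

Averaging the two cases gives $I=O(\varepsilon^2\log K/K)$, and $\kappa=O(K^2)$ throughout. This proves Proposition 2. ∎

### B.3 A Misspecified Row

Write $\mu=\mu_\varnothing$. Its atoms are nonzero vectors and have mass at least $1/(4k^2)$. We have
$$\mathbb Eu=\mathbb Ev=0,\qquad\mathbb E[vu^\top]=\frac{\varepsilon^2}k\mathrm{Id}-\frac{\varepsilon^2}k\mathrm{Id}=0.$$
Playing an action outside $[k]$ leaves the prior unchanged. After playing $a\in[k]$, the posterior is $\mu_o(v)=\mu(v)(1+\ell_a\mathbb E[u_a\mid v])$. It has mean zero, and it lies between $\mu/2$ and $3\mu/2$ because $|u_a|\le1/2$.

For every $o$, including $\varnothing$, apply Lemma B.1 with $\xi=\mu_o-\mu/2$. We may take $\beta=1/3$ and $\lambda=8k^2$. The resulting shadow is $\frac12\mu+\frac12\delta_0$, which does not depend on $o$. Hence $I=0$, and Proposition 3 follows. ∎

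## C Auxiliary Lemmas

**Lemma C.1.** *If distributions $P,P'$ satisfy $P\le B\nu$ and $P'\le B\nu$, then*
$$\sqrt{\mathrm{KL}(P\|\nu)}\le\sqrt{\mathrm{KL}(P'\|\nu)}+\sqrt{2+\log B}\ \mathsf H(P,P').$$

*Proof.* Let $\phi(z)=z\log z-z+1$. We first show that
$$z\log^2z\le(2+(\log z)_+)\,\phi(z).$$
For $z=e^{-t}\le1$, this reads $e^t\ge1+t+t^2/2$. For $z=e^t\ge1$, it reads $(2+t)e^{-t}\ge2-t$. Both hold for $t\ge0$.

Now put $g(r)=\sqrt{\phi(r^2)}$. For $r\notin\{0,1\}$ we have $g'(r)^2=z\log^2z/\phi(z)$ at $z=r^2$. So $g$ is $\sqrt{2+\log B}$-Lipschitz on $[0,\sqrt B]$. The quantity $\sqrt{\mathrm{KL}(P\|\nu)}$ is the $L^2(\nu)$ norm of $g(\sqrt{P/\nu})$, and the triangle inequality proves the claim. ∎

**Lemma C.2 (Feige [2006], Theorem 1, rescaled).** *Let $Z_1,\dots,Z_r$ be independent nonnegative random variables with $\mathbb EZ_i\le m$ for all $i$. Then $\Pr[\sum_iZ_i\le\sum_i\mathbb EZ_i+m]\ge1/13$.*

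**Lemma C.3 (Alon et al. [2015], Lemma 5).** *Consider a self-aware directed graph on $K$ nodes with independence number $\alpha$. Let the weights satisfy $\sum_ap_a\le1$ and $p_a\ge p_0$ for some $p_0\in(0,1/2)$. Then*
$$\sum_a\frac{p_a}{\sum_{i\to a}p_i}\le4\alpha\log\frac{4K}{\alpha p_0}.$$
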